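\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bF}{\mathbf{F}}

\title{On the Discriminator Width Needed for First-Order GAN Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Adversarial Networks (GANs) are justified by optimal discriminators but trained with first order ones. A first order discriminator can collapse, becoming constant while the generator is still wrong. We give a sharp criterion for this failure. Let the generator learn the weights of a mixture of $p+1$ distributions, and let the discriminator be a smooth network of any depth, with all layers trained, that satisfies a generic regularity condition. We prove that simultaneous gradient descent-ascent, with an arbitrarily small summable perturbation, converges to the target from every initialization \emph{if and only if} the last hidden layer has at least $p$ units. The threshold does not depend on the ratio of the learning rates. An optimal discriminator, in contrast, needs a single unit. When the discriminator has at most $p$ parameters in total, first order training fails with probability one from every initialization. For arbitrary smooth generators with $p$ parameters, we show that $p+1$ units rule out convergence to a collapsed discriminator. With fewer than $p$ units, collapse is the typical outcome near nondegenerate solutions, even with extra discriminator steps or unrolling.
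\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) fits a generator to data by playing it against a discriminator \citep{GPM14}. The usual argument for this procedure assumes that the discriminator plays a best response. In actual training it takes gradient steps. \citet{LMPS18} showed that the difference can decide the outcome. For a mixture of two univariate Gaussians, they proved that training against an optimal discriminator converges, and they found experimentally that first order training often does not. They traced many failures to \emph{discriminator collapse}, in which the discriminator degenerates and stops sending any signal to an incorrect generator, and they asked for an understanding of this phenomenon in more general settings.

The obstacle is that a neural discriminator learns its own features. Features that detect the generator's error at initialization may stop detecting it later. General convergence theorems avoid this issue by starting near a solution, by freezing the features, or by making the network so wide that its features hardly move.

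In this paper, we let the features move freely, and we show that one number controls collapse: the width $N$ of the discriminator's last hidden layer. For a generator that learns $p$ free mixture weights, and any regular discriminator, first order training converges globally exactly when $N\ge p$. This holds for the original GAN loss and its common variants, in any dimension, and for every ratio of learning rates. No assumption is made on the rank of the features, either at initialization or along the trajectory. To the best of our knowledge, this is the first exact width threshold for global convergence of a GAN whose discriminator is a fully trained network of arbitrary depth.

The threshold measures the cost of the first order approximation, because an optimal discriminator succeeds with $N=1$. The mechanism behind it applies to every smooth generator. A collapsed discriminator typically sits at a saddle point of its own objective, and it would escape if the generator stood still. The generator's reaction can hold it there, but only in $p$ directions at once.

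\section{Adversarial Dynamics and Discriminator Collapse}

Let $P^*$ be a target distribution on $\R^d$, and let $\{P_\theta:\theta\in\R^p\}$ be a family of generators. We write $\E_*$ and $\E_\theta$ for the corresponding expectations. A GAN is a game with payoff
\[
\E_*[f(D(x))]+\E_\theta[f(-D(x))],
\]
which the discriminator $D$ maximizes and the generator minimizes. Throughout, $f$ is smooth and concave, with $f(0)=0$ and $f'(0)=1$. The original GAN has $f(s)=2\log\frac{2}{1+e^{-s}}$, least squares GANs have $f(s)=s-s^2/2$, and Wasserstein-type GANs have $f(s)=s$.

When $P_\theta=P^*$, the discriminator $D\equiv0$ is a best response. However, $D\equiv 0$ gives the generator zero gradient whether or not $P_\theta=P^*$. If the discriminator's gradient also vanishes there, training stops at a wrong answer.

\subsection{Towards a general understanding of collapse}

In the model of \citet{LMPS18}, the discriminator is the indicator of two intervals, and it collapses when the intervals shrink to points. In a neural network, the analogous event is that the output weights vanish while the generator matches the mean of every hidden feature. Such states exist even in very wide networks. In a two-layer network, for example, it suffices to place each unit where its mean is the same under $P_\theta$ and $P^*$. The question is therefore about dynamics:
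\begin{center}
\emph{When is first order training attracted to a collapsed discriminator?}
\end{center}
Even a complete local answer leaves open cycling, divergence, and slow drift along the set of collapsed states. We also want to know:
\begin{center}
\emph{How large must a first order discriminator be to do the job of an optimal one?}
\end{center}
We address the first question for all smooth generators. For the second, we use generators that an optimal discriminator always trains successfully, so that any failure is due to the first order approximation.

\section{A General Model for Studying Collapse}\label{sec:model}

\paragraph{Generators.}
A general generator is a smooth family $P_\theta$ with a smooth positive definite preconditioner $M(\theta)$, for instance $M=I$.

A \emph{mixture generator} has the form $P_\theta=\sum_{i=1}^{p+1}\pi_i(\theta)Q_i$. Here $Q_1,\dots,Q_{p+1}$ are arbitrary fixed, linearly independent distributions, and $\pi(\theta)=\mathrm{softmax}(\theta_1,\dots,\theta_p,0)$. Examples are Gaussian mixtures with known components and the family of all positive distributions on a finite set. In this case we assume $P^*=P_{\theta^*}$ for some $\theta^*$, and we take $M$ to be the inverse of the Fisher matrix $\mathcal I(\theta)=(\partial\pi_i/\partial\theta_j)_{i,j\le p}$. The resulting update is exponentiated gradient, which \citet{AGLMZ17} use for mixture weights in GANs.

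\paragraph{Discriminators.}
A discriminator of \emph{width} $N$ is
\[
D_{a,w}(x)=\ip{a}{\phi_w(x)},\qquad a\in\R^N,\quad w\in\R^n,
\]
where $\phi_w:\R^d\to\R^N$ is any feature map that is smooth in $w$, and $N,n\ge1$. Thus $a$ is the output layer, $\phi_w$ is the last hidden layer, and $w$ collects all other weights.

\paragraph{Loss function.}
The discriminator maximizes
\[
V(\theta,a,w)=\E_*f(D_{a,w})+\E_\theta f(-D_{a,w})-\tfrac{\lambda}{2}|a|^2-R(w),\qquad\lambda\ge0 .
\]
The term $R$ is a soft form of weight clipping. Fix any $B>0$, and let $K=[-B,B]^n$ and $\Omega=(-B-1,B+1)^n$. We set $R(w)=\sum_i\varrho(w_i)$ on $\Omega$, where $\varrho\ge0$ is smooth and convex, vanishes exactly on $[-B,B]$, and tends to infinity at $\pm(B+1)$. The generator maximizes $\E_\theta\,\ell(D_{a,w})$, where either $\ell(s)=-f(-s)$ (the minimax loss) or $\ell(s)=f(s)$ (the non-saturating loss).

We assume that these expectations are $C^\infty$ on $\R^{p+N+n}$ and can be differentiated in $(a,w)$ under the integral. We also assume \emph{damping}, meaning that at least one of the following holds:
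\begin{itemize}
\item $\lambda>0$; or
\item $f$ is bounded above, $f''<0$, and the coordinates of $\phi_w$ are linearly independent in $L^2(P^*)$ for all $w\in\overline\Omega$.
\end{itemize}
Without damping, even bilinear games fail to converge.

\paragraph{Dynamics.}
Write $z=(\theta,a,w)$, and fix arbitrary relative learning rates $\alpha,\beta,\kappa>0$. The \emph{first order dynamics} are
\begin{equation}\label{eq:dyn}
z_{t+1}=z_t+\eta F(z_t)+\sigma_t\xi_t,\qquad
F=\big(\alpha M\nabla_\theta\E_\theta\ell(D_{a,w}),\ \beta\nabla_aV,\ \kappa\nabla_wV\big).
\end{equation}
The $\xi_t$ are independent and uniform in the unit ball, and $\sigma_t=\sigma(t+1)^{-q}$ for any fixed $q\ge2$. The total perturbation over the whole run is at most $2\sigma$, and $\sigma$ may be as small as we like. Some perturbation is needed for a statement about every initialization, since wrong fixed points exist. \citet{LMPS18} also add arbitrarily small noise in their analysis.

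In the \emph{optimal discriminator dynamics}, $(a_t,w_t)$ is any maximizer of $V(\theta_t,\cdot,\cdot)$, and $\theta$ takes the step in \eqref{eq:dyn} without noise.

\paragraph{Collapsed states.}
Define the feature mismatch and its Jacobians by
\[
g(\theta,w)=\E_*\phi_w-\E_\theta\phi_w,\qquad
\Gamma=-\partial_\theta g\in\R^{N\times p},\qquad J=\partial_wg\in\R^{N\times n}.
\]
Let $Y(z)=(a,\,g,\,\nabla R)$ and $m(z)=|Y(z)|$. The field $F$ vanishes wherever $Y$ does. A \emph{collapsed state} is a point with $Y(z)=0$ and $P_\theta\ne P^*$.

A collapsed state is \emph{regular} if the matrix $[\,\Gamma\ \ J\,]$ has rank $N$ there. The discriminator is \emph{regular} if all collapsed states are. This is the usual condition that $0$ be a regular value of $g$. It excludes, for instance, an open set of weights on which all units are dead. It does allow $\Gamma$ to lose rank, or even to vanish. Section~\ref{sec:examples} shows that an arbitrarily small random skip connection makes any architecture regular, and it gives examples that need no modification.

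\paragraph{Other first order schemes.}
Our local negative result allows $z+\eta F(z)$ in \eqref{eq:dyn} to be replaced by any map
\begin{equation}\label{eq:scheme}
T_\eta(z)=z+\eta F(z)+\eta^2E(z,\eta)Y(z),
\end{equation}
where $E$ is a smooth matrix-valued function. We call such a map a \emph{first order scheme}. Alternating updates, any fixed number of discriminator steps per generator step, extragradient, and unrolling \citep{MPPS17} all have this form (Appendix~\ref{app:schemes}).

\section{Wide vs.\ Narrow Discriminators}\label{sec:results}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider a mixture generator with $p+1$ components and a regular discriminator of width $N$. Fix any $\alpha,\beta,\kappa>0$ and any compact set $Z_0\subset\R^p\times\R^N\times\Omega$. For all sufficiently small $\eta>0$ and $\sigma>0$, the dynamics \eqref{eq:dyn} behave as follows.
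\begin{enumerate}
\item[(a)] If $N\ge p$, then for every $z_0\in Z_0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\KL(P^*\,\|\,P_{\theta_t})\le C\,t^{-1/12}\log\frac{t}{\sigma\delta}\qquad\text{for all }t\ge2,
\]
where $C$ does not depend on $z_0,\sigma,\delta$ or $t$. In particular, $P_{\theta_t}\to P^*$ almost surely.
\item[(b)] If $N<p$, there is a nonempty open set of initializations from which the iterates converge to a collapsed state almost surely.
\item[(c)] If $N+n\le p$, then for every $z_0\in Z_0$, almost surely $\liminf_t d_{\mathrm{TV}}(P^*,P_{\theta_t})>0$.
\end{enumerate}
\end{theorem}

So global convergence is decided by the last hidden layer alone. Once $N\ge p$, the discriminator may be much slower or much faster than the generator, and it may start out collapsed. When $N<p$, neither depth nor a larger discriminator learning rate restores global convergence. The constant $C$ depends on the model and the learning rates. The exponent $1/12$ is absolute, and we have not optimized it.

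An optimal discriminator faces no such threshold. Call the discriminator \emph{separating} if, whenever $P_\theta\neq P^*$, some $w\in K$ has $g(\theta,w)\ne0$. A single unit is often enough for this.

\begin{proposition}\label{prop:opt}
Consider a mixture generator and a separating discriminator of any width. For every $\theta_0$ and all sufficiently small $\eta$, the optimal discriminator dynamics satisfy $\theta_t\to\theta^*$.
\end{proposition}

A general generator can have bad local minima of its own, so we cannot expect part (a) for it. As far as collapse is concerned, however, the threshold moves by at most one.

\begin{theorem}\label{thm:wide}
Consider any generator, any target, and any $\alpha,\beta,\kappa,\eta,\sigma>0$. If $N>p$, then almost surely the iterates of \eqref{eq:dyn} do not converge to a regular collapsed state.
\end{theorem}

\begin{theorem}\label{thm:narrow}
Consider any generator for which $P_\theta=P^*$ exactly when $\theta=\theta^*$, any $\alpha,\beta,\kappa>0$, and any first order scheme. Suppose that $N<p$ and that $\rank\Gamma(\theta^*,w^\circ)=N$ for some $w^\circ\in K$. Then there is an open ball $\mathcal U$ around $(\theta^*,0,w^\circ)$ with the following property for all sufficiently small $\eta,\sigma>0$. Almost surely, if the iterates ever lie in $\mathcal U$, they converge to a collapsed state. For $\sigma=0$, they converge to a collapsed state from almost every $z_0\in\mathcal U$.
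\end{theorem}

\subsection{Analyzing the First Order Dynamics}

We outline the proofs here and give the details in Appendix~\ref{app:proofs}. The central object is the symmetric $N\times N$ matrix
\begin{equation}\label{eq:S}
S=\alpha\,\Gamma M\Gamma^\top-\kappa\,JJ^\top .
\end{equation}
Roughly, a collapsed state traps the dynamics if $S\succ0$ and repels them if $S$ has a negative eigenvalue. For mixture generators, we also write
\[
e=(\pi_i(\theta^*)-\pi_i(\theta))_{i\le p},\qquad U(\theta)=\KL(\pi(\theta^*)\,\|\,\pi(\theta)).
\]

The first lemma rules out cycling and divergence at every width. For fixed $w$, the game is linear in $\pi$ and concave in $a$, and $(\pi(\theta^*),0)$ solves it for every $w$ at once. The motion of the hidden layers therefore does not disturb the usual potential.

\begin{lemma}[Energy]\label{lem:energy}
Consider a mixture generator and a compact set $Z_0$ of initializations. There are a compact set $Z$, a smooth function $H$, and constants $c,C>0$ such that $c(U+|a|^2+R)\le H\le C(U+|a|^2+R)$ on $Z$. For all small $\eta$ and $\sigma$, the iterates of \eqref{eq:dyn} stay in $Z$ and satisfy
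\[
H(z_{t+1})\le H(z_t)-c\eta\,m(z_t)^2+C\sigma_t .
\]
In particular, $\sum_tm(z_t)^2\le C/\eta$.
\end{lemma}

Thus every limit point is a solution or a collapsed state. The next lemma is where the width enters.

\begin{lemma}[Instability]\label{lem:unstable}
In the setting of Lemma~\ref{lem:energy}, suppose that the discriminator is regular and $N\ge p$. There is $c>0$ such that every $z\in Z$ with $e\neq 0$ and $m(z)\le c|e|^2$ has $\lambda_{\min}(S)\le-c|e|^2$.
\end{lemma}

The collapsed states form a continuum, and Lemma~\ref{lem:energy} does not say that the iterates converge to a point. They could drift along this continuum forever, so a stable manifold theorem is not enough. We use a quantitative escape bound instead.

\begin{lemma}[Escape]\label{lem:escape}
For any generator and any compact set $Z$ of states, there are $c,C>0$ such that the following holds for all small $\eta$, all $\gamma>0$, and all integers $T\ge1$. If $z_t\in Z$, $m(z_t)\le cT^{-6}$ and $\lambda_{\min}(S(z_t))\le-\gamma$, then
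\[
\Pr\big[\,|z_{t+j}-z_t|\le cT^{-3}\text{ for all }1\le j\le T+1\ \big|\ z_t\big]\le C\sigma_t^{-1}\exp(-c\eta\gamma T).
\]
\end{lemma}

Lemma~\ref{lem:energy} forces long stretches in which the iterates barely move. By Lemmas~\ref{lem:unstable} and~\ref{lem:escape}, these stretches can only occur near the target, and then the energy keeps the iterates there. This proves part (a). The negative results rest on one further lemma.

\begin{lemma}[Trapping]\label{lem:trap}
Consider any generator and any first order scheme. Let $z^\circ=(\theta^\circ,0,w^\circ)$ satisfy $Y(z^\circ)=0$ and $S(z^\circ)\succ0$, and suppose that $J(z^\circ)=0$ or that $w^\circ$ is interior to $K$. There are $\rho_0,C>0$ such that the following holds for all small $\eta$. If $z_{t+1}=T_\eta(z_t)+\zeta_t$ and
\[
\epsilon:=|z_0-z^\circ|+\textstyle\sum_t|\zeta_t|\le\rho_0,
\]
then the trajectory has length at most $C\epsilon$ and converges to a zero of $Y$. If moreover $N<p$, then for each fixed sequence $(\zeta_t)$, the set of such $z_0$ with $\theta_t\to\theta^\circ$ has Lebesgue measure zero.
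\end{lemma}

\section{Examples}\label{sec:examples}

Regularity holds generically, and it can be checked directly in natural models. Let $\Psi$ denote the standard normal distribution function.

\begin{proposition}\label{prop:regular}
\begin{enumerate}
\item[(i)] \emph{Any network with a skip connection.} Let $\chi$ be a fixed feature map with $\E_\theta\chi\ne\E_*\chi$ whenever $P_\theta\ne P^*$. Let $\phi=\psi+W\chi$, where $\psi$ is any smooth trained network. If the matrix $W$ is frozen, the discriminator is regular for almost every $W$. If $W$ is trained, it is always regular and separating.
\item[(ii)] \emph{Monotone units.} Let the $Q_i$ be point masses at affinely independent points. Let $\phi_j(x)=\tau(\ip{v_j}{x}+b_j+\psi_j(x))$, where $\tau'>0$, the $v_j,b_j$ are trained, and $\psi$ is any smooth network with its own weights. This includes two-layer networks ($\psi=0$). The discriminator is regular and separating.
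\item[(iii)] \emph{Thresholds on Gaussian mixtures.} Let $Q_i=\mathcal N(\mu_i,1)$ with distinct $\mu_i\in\R$. Let $\phi_j(x)=\Psi((w_j-x)/s_j)$, with trained locations $w_j$ and any distinct fixed $s_j>0$. The discriminator is regular and separating, and its features are linearly independent in $L^2(P^*)$.
\item[(iv)] \emph{Trained means.} Let $P_\theta=\frac1p\sum_{i=1}^p\mathcal N(\theta_i,1)$ and $P^*=P_{\theta^*}$. For the discriminator in (iii), every collapsed state with distinct $\theta_i$ is regular.
\end{enumerate}
\end{proposition}

For a mixture generator, a map $\chi$ as in (i) always exists. If the component means are affinely independent, $\chi(x)=x$ works. Part (iii) gives a Gaussian mixture GAN in which both sides of the dichotomy observed by \citet{LMPS18} are theorems.

\begin{corollary}
Train the weights of a mixture of $k\ge3$ distinct unit-variance Gaussians on $\R$ against $N$ thresholds as in (iii). Use the original GAN loss, $\lambda=0$, any $\alpha,\beta,\kappa>0$, any initialization, and sufficiently small $\eta,\sigma>0$. The optimal discriminator dynamics learn the target for every $N\ge1$. The first order dynamics learn it with probability zero if $N\le(k-1)/2$, and with probability one if $N\ge k-1$.
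\end{corollary}

For $p=2$, the generator in (iv) is the one studied by \citet{LMPS18}. By Theorem~\ref{thm:wide}, with $p+1$ thresholds it almost surely cannot converge to a collapsed state unless two of its means merge.

\section{Why does width prevent collapse?}

Linearize the flow $\dot z=F(z)$ at a collapsed state, and eliminate $\theta$ and $w$. The output weights then obey
\[
\beta^{-1}\ddot a+\Sigma\dot a+Sa=0,
\]
where $\Sigma=-\nabla_a^2V\succ0$. This is a damped oscillator with stiffness matrix $S$, and each term of \eqref{eq:S} has a simple meaning. If $a$ moves away from zero, the hidden layers adapt so that the discriminator starts to win, which increases $a$ further. This gives $-\kappa JJ^\top$. Meanwhile the generator moves to fool the discriminator, which pushes $a$ back. This gives $\alpha\Gamma M\Gamma^\top$.

If $J\neq0$ and the generator is frozen, then $S$ has a negative eigenvalue and the discriminator recovers. So collapse can be stable even when the discriminator's objective has no bad local maxima. The generator's term has rank at most $p$, and it cannot stabilize more than $p$ output weights. For a mixture, the error is itself a direction that the features miss. The rank is then at most $p-1$, and $N=p$ units suffice.

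This also explains why faster discriminator training does not remove the problem. For a mixture, take $w$ interior to $K$ with $\rank\Gamma=N<p$. The errors $e$ missed by $\phi_w$ form a subspace of dimension $p-N$, and $S\succeq(c\alpha-C\kappa|e|^2)I$ for small $e$. By Lemma~\ref{lem:trap}, there are stable collapsed states with error of order $\min(1,\sqrt{\alpha/\kappa})$. This error shrinks as the discriminator gets faster, but it is positive at every finite ratio.

\section{Related Work}

We discuss only the results closest to ours.

\citet{LMPS18} introduced the comparison between optimal and first order discriminators, and identified discriminator collapse. Their convergence theorem is for two Gaussians and an optimal discriminator, and their evidence on first order dynamics is experimental. Our results do not contain theirs, since they train means against hard intervals. Proposition~\ref{prop:regular}(iii) and (iv) follow their idea of counting zeros of Gaussian sums.

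\citet{NK17} and \citet{MGN18} prove local convergence near solutions at which the discriminator detects changes of the generator to first order. At $a=0$, for an identifiable generator, this is a rank condition on $\Gamma$, so the local role of the count $N\ge p$ is implicit in their work. We show that the count is sufficient globally, without the rank condition, and we describe what happens below it.

\citet{FVP21} obtain non-local convergence in hidden convex-concave games. They require each output to be controlled by its own parameters, and they require a safe initialization. \citet{PV25} treat two-layer networks and name rank collapse as a main difficulty. They prevent it with random initialization and a width that grows cubically in the number of samples, which keeps the iterates near their starting point. Their theorem covers other games and lets both players be networks. Ours uses the special form of GAN solutions to handle any depth, any initialization, and the minimum width.

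Other global results use discriminators that are linear in their parameters \citep{LLDD20,NYKR21}, or concern solvable single-layer models \citep{WHL19,BD24}.

Gradient descent-ascent can be attracted to points that are not local equilibria of the game \citep{DP18}. A large enough separation of time scales removes any one nondegenerate point of this kind that is not a local minimax point \citep{JNJ20,FR21}. The traps in Theorem~\ref{thm:narrow} accumulate at the solution, and no finite separation removes all of them.

Several of our tools are classical. The potential in Lemma~\ref{lem:energy} is the standard one for mirror descent-ascent, with a cross term of the kind used in hypocoercivity. Reading stability from the stiffness matrix is the Kelvin--Tait--Chetaev principle of mechanics. Theorem~\ref{thm:wide} uses the saddle avoidance argument of \citet{LSJR16}, and Lemma~\ref{lem:escape} adapts the coupling of \citet{JGNKJ17} to a non-symmetric Jacobian.

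\section{Conclusions}

For mixture generators and regular discriminators, replacing optimal discriminator steps by gradient steps raises the required width from one unit to exactly one unit per generator parameter. The same count, up to one unit, governs discriminator collapse for every smooth generator.

Our global theorem assumes fixed mixture components, a realizable target, population gradients and smooth activations. For generators that also move their components, we rule out convergence to regular collapsed states, but not cycling or mode collapse. It also remains open whether regularity can be dropped for networks of identical units in low dimension.

\begin{thebibliography}{99}\small
\bibitem[Arora et al.(2017)]{AGLMZ17} S.~Arora, R.~Ge, Y.~Liang, T.~Ma, and Y.~Zhang. Generalization and equilibrium in generative adversarial nets (GANs). \emph{ICML}, 2017.
\bibitem[Bond and Dogan(2024)]{BD24} A.~Bond and Z.~Dogan. Exploring the precise dynamics of single-layer GAN models: Leveraging multi-feature discriminators for high-dimensional subspace learning. arXiv:2411.00498, 2024.
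\bibitem[Daskalakis and Panageas(2018)]{DP18} C.~Daskalakis and I.~Panageas. The limit points of (optimistic) gradient descent in min-max optimization. \emph{NeurIPS}, 2018.
\bibitem[Fiez and Ratliff(2021)]{FR21} T.~Fiez and L.~Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. \emph{ICLR}, 2021.
\bibitem[Flokas et al.(2021)]{FVP21} L.~Flokas, E.~V. Vlatakis-Gkaragkounis, and G.~Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. arXiv:2101.05248, 2021.
\bibitem[Goodfellow et al.(2014)]{GPM14} I.~Goodfellow et al. Generative adversarial nets. \emph{NIPS}, 2014.
\bibitem[Guillemin and Pollack(1974)]{GP74} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\bibitem[Jin et al.(2017)]{JGNKJ17} C.~Jin, R.~Ge, P.~Netrapalli, S.~Kakade, and M.~Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
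\bibitem[Jin et al.(2020)]{JNJ20} C.~Jin, P.~Netrapalli, and M.~Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? \emph{ICML}, 2020.
\bibitem[Kalai et al.(2010)]{KMV10} A.~Kalai, A.~Moitra, and G.~Valiant. Efficiently learning mixtures of two Gaussians. \emph{STOC}, 2010.
\bibitem[Karlin(1968)]{Karlin68} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem[Lee et al.(2016)]{LSJR16} J.~Lee, M.~Simchowitz, M.~Jordan, and B.~Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Lei et al.(2020)]{LLDD20} Q.~Lei, J.~Lee, A.~Dimakis, and C.~Daskalakis. SGD learns one-layer networks in WGANs. \emph{ICML}, 2020.
\bibitem[Li et al.(2018)]{LMPS18} J.~Li, A.~Madry, J.~Peebles, and L.~Schmidt. On the limitations of first-order approximation in GAN dynamics. \emph{ICML}, 2018. arXiv:1706.09884.
\bibitem[Mescheder et al.(2018)]{MGN18} L.~Mescheder, A.~Geiger, and S.~Nowozin. Which training methods for GANs do actually converge? \emph{ICML}, 2018.
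\bibitem[Metz et al.(2017)]{MPPS17} L.~Metz, B.~Poole, D.~Pfau, and J.~Sohl-Dickstein. Unrolled generative adversarial networks. \emph{ICLR}, 2017.
\bibitem[Nagarajan and Kolter(2017)]{NK17} V.~Nagarajan and J.~Z. Kolter. Gradient descent GAN optimization is locally stable. \emph{NIPS}, 2017.
\bibitem[No et al.(2021)]{NYKR21} A.~No, T.~Yoon, S.~Kwon, and E.~Ryu. WGAN with an infinitely wide generator has no spurious stationary points. \emph{ICML}, 2021.
\bibitem[Patel and Vlatakis-Gkaragkounis(2025)]{PV25} D.~Patel and E.~V. Vlatakis-Gkaragkounis. Solving neural min-max games: The role of architecture, initialization \& dynamics. \emph{NeurIPS}, 2025. arXiv:2512.00389.
\bibitem[Wang et al.(2019)]{WHL19} C.~Wang, H.~Hu, and Y.~Lu. A solvable high-dimensional model of GAN. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Omitted Details from Sections~\ref{sec:model} and~\ref{sec:examples}}

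\subsection{The vector field $F$}

Let $r=\nabla R(w)$ and
\[
\Sigma(\theta,w)=\lambda I-f''(0)\,(\E_*+\E_\theta)[\phi_w\phi_w^\top].
\]
Damping gives $\Sigma\succ0$. At $a=0$ we have $F=(0,\beta g,-\kappa r)$. Taylor's formula in $a$ therefore gives
\begin{equation}\label{eq:form}
F(z)=(0,\ \beta g,\ -\kappa r)+\mathbf A(z)a,\qquad
\mathbf A(\theta,0,w)\,u=(\alpha M\Gamma^\top u,\ -\beta\Sigma u,\ \kappa J^\top u),
\end{equation}
where $\mathbf A$ is smooth on all of $\R^{p+N+n}$. In particular, $F$ is a smooth matrix times $Y$.

\subsection{First order schemes}\label{app:schemes}

Call a function of $(z,\eta)$ \emph{small} if it is a smooth matrix times $Y(z)$. By \eqref{eq:form}, $F$ is small. If $z'-z$ is $\eta$ times a small function, then so is $F(z')-F(z)$, by the mean value formula. Consider an update made of a fixed number of gradient steps, each evaluated at a point produced by earlier steps. By induction it has the form \eqref{eq:scheme}, with $\alpha,\beta,\kappa$ multiplied by the net number of steps of each player.

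Unrolling the minimax loss adds the term $-\eta\alpha M\,(\partial_\theta(a',w'))^\top\nabla_{(a,w)}V(\theta,a',w')$ to the generator step, where $(a',w')$ is the unrolled discriminator. The Jacobian is $\eta$ times a smooth function, and the gradient is small. So \eqref{eq:scheme} holds again.

\subsection{Proof of Proposition~\ref{prop:regular}}

We use three known facts.

\begin{fact}[\citealp{GP74}]\label{fact:sard}
If $0$ is a regular value of a smooth map $(y,W)\mapsto g(y,W)$, then it is a regular value of $g(\cdot,W)$ for almost every $W$.
\end{fact}

\begin{fact}[\citealp{Karlin68}]\label{fact:vd}
Convolution with a Gaussian does not increase the number of sign changes of a bounded, piecewise continuous function.
\end{fact}

\begin{fact}[\citealp{KMV10}]\label{fact:kmv}
A nontrivial linear combination of $L$ univariate Gaussian densities with distinct variances has at most $2(L-1)$ zeros.
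\end{fact}

\begin{proof}[Proof of (i) and (ii)]
Let $u\ne0$ and $P_\theta\ne P^*$. In (i), $\nabla_W\ip ug=u(\E_*\chi-\E_\theta\chi)^\top\ne0$. For frozen $W$, apply Fact~\ref{fact:sard} on the open set $\{(\theta,w):\E_\theta\chi\neq\E_*\chi\}$. For trained $W$, this says $J^\top u\ne0$ for every $w$.

In (ii), let $x_i$ be the points, and pick $j$ with $u_j\ne0$. Then
\[
\nabla_{(v_j,b_j)}\ip ug=u_j\sum_i\big(\pi_i(\theta^*)-\pi_i(\theta)\big)\,\tau'\big(\ip{v_j}{x_i}+b_j+\psi_j(x_i)\big)\,(x_i,1).
\]
This is nonzero because the vectors $(x_i,1)$ are linearly independent. So again $J^\top u\ne0$ for every $w$.

This property gives regularity. It also shows that $g(\theta,\cdot)$ is not identically zero on $K$, which is separation.
\end{proof}

\begin{proof}[Proof of (iii) and (iv)]
Let $G_0$ be the distribution function of the target's mixing measure minus that of the generator, where $P_\theta\ne P^*$. Let $G(\cdot,v)=G_0*\mathcal N(0,v)$, and put $v_j=1+s_j^2$. Then $g_j=G(w_j,v_j)$, and $J$ is diagonal with entries $\partial_xG(w_j,v_j)$. Each $G(\cdot,v)$ is analytic and not identically zero, which gives separation. Linear independence of the features follows by differentiating in $x$ and using Fact~\ref{fact:kmv}.

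In both cases $G_0$ has at most $p-1$ sign changes. In (iii), it is constant on each of $p$ consecutive intervals and zero outside them. In (iv), $pG_0$ goes from $0$ to $0$ by $2p$ unit jumps, and each run of one sign uses at least two of them.

We next bound the number of values $v$ for which $G(\cdot,v)$ has a multiple zero, by an argument going back to Sturm. Suppose $G(\cdot,v)$ has a zero of order $l$ at $x_0$. Since $\partial_vG=\frac12\partial_x^2G$, Taylor expansion gives
\[
\epsilon^{-l}G(x_0+\epsilon y,\,v-\epsilon^2)\longrightarrow\frac{\partial_x^lG(x_0,v)}{l!}\,\mathrm{He}_l(y)\qquad(\epsilon\to0).
\]
The Hermite polynomial $\mathrm{He}_l$ has $l$ simple real zeros. So this zero accounts for at least $l$ sign changes just before $v$, and for only $l\bmod 2$ at $v$. Hence the number of sign changes drops by at least two at each $v$ with a multiple zero. By Fact~\ref{fact:vd}, there are at most $(p-1)/2$ such values.

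Now suppose that $u\ne0$ satisfies $\Gamma^\top u=0$ and $J^\top u=0$ at a collapsed state. Let $L$ be the number of nonzero entries of $u$. For each such entry $j$, the point $w_j$ is a multiple zero of $G(\cdot,v_j)$. The $v_j$ are distinct, so $2L\le p-1$.

Let $h(\mu)=\sum_ju_j\Psi((w_j-\mu)/\sqrt{v_j})$. In (iii), $\Gamma^\top u=0$ says that $h$ takes the same value at the $p+1$ means. In (iv), it says that $h'$ vanishes at the $p$ distinct points $\theta_i$. Either way, $h'$ has at least $p$ zeros. Fact~\ref{fact:kmv} gives $p\le2L-2\le p-3$, a contradiction.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:results}}\label{app:proofs}

\subsection{Setup}

Positive constants $c,C$ may change from line to line. They do not depend on $\sigma$ or $t$. Except in the proof of Theorem~\ref{thm:main}(a), they do not depend on $\eta$. We write $m_t=m(z_t)$.

For a mixture generator, let $\Phi(w)\in\R^{N\times p}$ have columns $\E_{Q_i}\phi_w-\E_{Q_{p+1}}\phi_w$. Then
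\begin{equation}\label{eq:mix}
g=\Phi(w)e,\qquad\Gamma=\Phi\,\mathcal I,\qquad\Gamma M\Gamma^\top=\Phi\,\mathcal I\,\Phi^\top,\qquad J^\top u=\nabla_w\ip u{\Phi(w)e}.
\end{equation}
Also $\nabla U=-e$ and $0\prec\nabla^2U=\mathcal I\preceq I$. The sublevel sets of $U$ are compact, and $c|e|^2\le U\le C|e|^2$ on each of them. By data processing, $\KL(P^*\|P_\theta)\le U(\theta)$.

Every sufficiently small $e\in\R^p$ is attained by some $\theta$. By \eqref{eq:mix} and scaling, regularity therefore says that for all $w\in K$ and all nonzero $u\in\R^N$ and $e\in\R^p$,
\begin{equation}\label{eq:reg}
\Phi(w)e=0\ \text{ and }\ \Phi(w)^\top u=0\quad\Longrightarrow\quad\nabla_w\ip u{\Phi(w)e}\ne0 .
\end{equation}

Let $H_0=U/\alpha+|a|^2/(2\beta)$. For any function $h$ we have $M\nabla_\theta\E_\theta h=(\E_{Q_i}h-\E_{Q_{p+1}}h)_{i\le p}$, and hence $\ip{\nabla U}{M\nabla_\theta\E_\theta h}=\E_\theta h-\E_*h$. Writing $D=D_{a,w}$, we get
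\[
\ip{\nabla H_0}{F}=\E_\theta[\ell(D)-Df'(-D)]-\E_*[\ell(D)-Df'(D)]-\lambda|a|^2 .
\]
Concavity gives $sf'(s)\le f(s)\le s\le-f(-s)\le sf'(-s)$. Therefore
\begin{equation}\label{eq:H0}
\ip{\nabla H_0}{F}\le-\E_*[f(D)-Df'(D)]-\lambda|a|^2\le-c|a|^2,
\end{equation}
uniformly for bounded $a$ and $w\in\overline\Omega$. The last step is clear if $\lambda>0$. Otherwise, damping implies that the expectation is positive for $a\ne0$. At $a=0$ it vanishes to second order, with Hessian $-f''(0)\E_*[\phi_w\phi_w^\top]\succ0$. The bound then follows by compactness.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:narrow} given the Lemmas}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\eta$ small enough for Lemmas~\ref{lem:energy} and~\ref{lem:escape}, and take $\sigma\le1$ small enough for Lemma~\ref{lem:energy}. Let $c_0$ be the constant $c$ of Lemma~\ref{lem:escape}. For $t_0\in\{2,4,8,\dots\}$, put
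\[
T=\lfloor c_1t_0^{1/12}\rfloor,\qquad\gamma=\frac{C_1}{T}\log\frac{t_0}{\sigma\delta},
\]
and consider only those $t_0$ with $T\ge1$. Call $t\in[t_0,2t_0)$ \emph{quiet} if $m_t\le c_0T^{-6}$ and $|z_{t+j}-z_t|\le c_0T^{-3}$ for all $1\le j\le T+1$.

A quiet time always exists. Since $\sum_t m_t^2\le C$, averaging gives a time $t\in[t_0,2t_0)$ with
\[
m_t^2+\frac1{T+1}\sum_{j=0}^{T}m_{t+j}^2\le\frac{C}{t_0}.
\]
Then $m_t\le Ct_0^{-1/2}$. Using $|F|\le Cm$ and Cauchy--Schwarz, the next $T+1$ steps, noise included, have total length at most $CTt_0^{-1/2}$. Since $t_0^{-1/2}\le c_1^6T^{-6}$, the time $t$ is quiet if $c_1$ is small.

By Lemma~\ref{lem:escape} and a union bound, the probability that some quiet $t\in[t_0,2t_0)$ has $\lambda_{\min}(S(z_t))\le-\gamma$ is at most
\[
C\,t_0^{q+1}\sigma^{-1}\big(t_0/(\sigma\delta)\big)^{-c_0\eta C_1}\le\delta/t_0,
\]
provided $C_1$ is large. Summing over $t_0$, with probability at least $1-\delta$ this never happens. We work on that event.

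At a quiet time $t$, Lemma~\ref{lem:unstable} gives either $|e_t|^2\le Cm_t$ or $|e_t|^2\le C\gamma$. Since $m_t\le C\gamma$, both cases give $U(\theta_t)\le C\gamma$. Also $|a_t|\le m_t$, and convexity gives $R(w_t)\le\ip{\nabla R(w_t)}{w_t}\le Cm_t$. Thus $H(z_t)\le C\gamma$. By Lemma~\ref{lem:energy}, for all $t'\ge2t_0$,
\[
c\,U(\theta_{t'})\le H(z_{t'})\le C\gamma+C\sum_{s\ge t_0}\sigma_s\le C\gamma .
\]
Given $t'$, take the largest $t_0\le t'/2$. This proves the bound for all $t'$ beyond a constant. The remaining $t'$ are covered by enlarging $C$, since $U$ is bounded on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
Since $g(\theta^*,\cdot)\equiv0$, the point $z^\circ=(\theta^*,0,w^\circ)$ has $Y=0$, $J=0$ and $S=\alpha\Gamma M\Gamma^\top\succ0$. So Lemma~\ref{lem:trap} applies. Let $\mathcal U$ be the open ball of radius $\rho_0/4$ around $z^\circ$. The case $\sigma=0$ is immediate.

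For small $\eta$ and $\sigma>0$, the total noise is at most $\rho_0/2$, and $z_t\in\mathcal U$ implies $|z_{t+1}-z^\circ|\le\rho_0/2$. The iterates then converge to a zero of $Y$. Given $z_t$ and $\xi_{t+1},\xi_{t+2},\dots$, the point $z_{t+1}$ has a density. So the limit has $\theta=\theta^*$ with probability zero. A union bound over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Let $N<p$, and let $w^\circ$ maximize $\rank\Phi$ over the interior of $K$. The rank is constant near $w^\circ$, so there is a smooth nonzero $e(w)$ with $\Phi(w)e(w)=0$ near $w^\circ$. Suppose that $\Phi(w^\circ)^\top u=0$ for some $u\neq0$. Differentiating $\ip u{\Phi(w)e(w)}=0$ at $w^\circ$ contradicts \eqref{eq:reg}. Hence $\rank\Phi(w^\circ)=N$, and Theorem~\ref{thm:narrow} gives (b).

For (c), suppose that $\Phi(w)^\top u=0$ for some $w\in K$ and $u\ne0$. Then $\ker\Phi(w)$ has dimension at least $p-N+1>n$. By \eqref{eq:reg}, the linear map $e\mapsto\nabla_w\ip u{\Phi(w)e}\in\R^n$ is injective on this kernel, which is impossible. So $\rank\Phi=N$ on all of $K$.

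Cover $\{\theta^*\}\times\{0\}\times K$ by finitely many balls from Theorem~\ref{thm:narrow}. By Lemma~\ref{lem:energy}, the iterates are bounded and $m_t\to0$. If $\liminf_t d_{\mathrm{TV}}(P^*,P_{\theta_t})=0$, they therefore have a limit point in this set, and they enter one of the balls. Outside an event of probability zero they then converge to a collapsed state, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}}

\begin{proof}
Let $h=1+\max_{Z_0}(H_0+R)$. For a small $\nu\in(0,1]$, define
\[
H=H_0-\nu\ip ag+\nu R .
\]
We work on the set $\{H_0\le5h,\ w\in\Omega\}$. There $g$, its derivatives, and $\mathbf A$ are bounded, so \eqref{eq:form} gives
\[
\ip{\nabla\ip ag}{F}\ge\beta|g|^2-C|a|m,\qquad\ip{\nabla R}{F}\le-\kappa|r|^2+C|a|m .
\]
Together with \eqref{eq:H0}, this yields
\[
\ip{\nabla H}F\le-c|a|^2-\nu\beta|g|^2-\nu\kappa|r|^2+C\nu|a|m .
\]
We have $C\nu|a|m\le\frac c2|a|^2+C'\nu^2m^2$. So for small $\nu$, the right side is at most $-c'm^2$ for some $c'>0$. Since $|g|\le C\sqrt U$, for small $\nu$ we also have
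\[
\tfrac12H_0+\nu R\le H\le\tfrac32H_0+\nu R .
\]

Let $Z=\{H_0\le5h,\ H\le2h\}$. On $Z$ we have $H_0\le4h$ and $R\le2h/\nu$. So $Z$ is compact, and it has a compact neighborhood $Z'$ inside $\{H_0<5h,\ w\in\Omega\}$. Moreover $H\le3h/2$ on $Z_0$.

For small $\eta$ and $\sigma$, a step from $z_t\in Z$ stays in $Z'$. Taylor's theorem and $|F|\le Cm$ give
\[
H(z_{t+1})\le H(z_t)-c'\eta m_t^2+C\eta^2m_t^2+C\sigma_t .
\]
For small $\eta$, this is the claimed inequality. If $C\sum_t\sigma_t\le h/2$, induction shows that $z_t\in Z$ for all $t$. Summing the inequality and using $H\ge0$ bounds $\sum_t m_t^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:unstable}}

\begin{proof}
By \eqref{eq:reg} and compactness, there is $c_2>0$ such that
\[
|\Phi(w)\hat e|+|\Phi(w)^\top u|+|\nabla R(w)|+|\nabla_w\ip u{\Phi(w)\hat e}|\ge c_2
\]
for all unit vectors $\hat e,u$ and all $w$ that occur in $Z$.

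Suppose $m(z)\le c|e|^2$, and let $\hat e=e/|e|$. Then $|\Phi\hat e|\le c|e|$. Since $N\ge p$, there is a unit vector $u$ with $|\Phi^\top u|\le|\Phi\hat e|$. Indeed, if $N>p$ then $\Phi^\top$ has a kernel, and if $N=p$ then $\Phi$ and $\Phi^\top$ have the same singular values.

As $|e|\le2$, the first three terms above sum to at most $c_2/2$ when $c$ is small. Hence $|J^\top u|\ge c_2|e|/2$. By \eqref{eq:mix},
\[
u^\top Su\le\alpha|\Phi^\top u|^2-\kappa|J^\top u|^2\le(\alpha c^2-\kappa c_2^2/4)\,|e|^2\le-c|e|^2
\]
for small $c$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}

\begin{proof}
Evaluate $M,\Gamma,J,\Sigma,S$ at $(\theta_t,w_t)$, and define the linear map
\[
A(\vartheta,u,\varpi)=\big(\alpha M\Gamma^\top u,\ \ \beta(-\Gamma\vartheta-\Sigma u+J\varpi),\ \ \kappa J^\top u\big).
\]

\emph{Step 1: $A$ approximates the Jacobian.}
By \eqref{eq:form}, the Jacobian $\partial F$ at $(\theta_t,0,w_t)$ equals $A$ except for a block $-\kappa\nabla^2R(w_t)$. On the relevant compact range, $\varrho''\ge0$ is $L$-Lipschitz for some $L$, and it vanishes on $[-B,B]$. Integrating it gives $|\varrho'|\ge(\varrho'')^2/(2L)$. Hence for $z$ near $z_t$,
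\begin{equation}\label{eq:jac}
\|\partial F(z)-A\|\le C\big(|z-z_t|+m_t^{1/2}\big).
\end{equation}

\emph{Step 2: an unstable eigenvector.}
Let $S_s=s^2I/\beta+s\Sigma+S$. For $s\ge0$, its least eigenvalue is continuous, strictly increasing and unbounded, and at $s=0$ it is at most $-\gamma$. Let $s$ be the value at which it vanishes. Then $c\gamma\le s\le C$ and $S_s\succeq0$. For a nonzero $u\in\ker S_s$, direct substitution shows that
\[
(\alpha M\Gamma^\top u,\ su,\ \kappa J^\top u)
\]
is an eigenvector of $A$ with eigenvalue $s$. Let $v$ be its normalization, and put $\omega=1+\eta s$.

\emph{Step 3: nothing grows much faster.}
We claim that
\begin{equation}\label{eq:power}
\|(I+\eta A)^j\|\le C(j+1)^2\omega^j\qquad\text{for all }j\ge0 .
\end{equation}
Let $u_j$ be the middle component of $(I+\eta A)^j$ applied to a unit vector. Eliminating the other two components gives
\[
u_{j+2}-2u_{j+1}+u_j+\eta\beta\Sigma(u_{j+1}-u_j)+\eta^2\beta Su_j=0 .
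\]
Put $b_j=\omega^{-j}u_j$ and $d_j=b_{j+1}-b_j$. The recursion becomes
\[
d_{j+1}=P_1d_j-P_2b_{j+1},\qquad P_1=\omega^{-2}(I-\eta\beta\Sigma+\eta^2\beta S),\quad P_2=\omega^{-2}\eta^2\beta S_s\succeq0 .
\]
For small $\eta$ we have $\|P_1\|\le1-c\eta$ and $\|P_2\|\le C\eta^2\le\frac12$, and so $\|P_1\|^2\le1-\|P_2\|$. Let $\mathcal E_j=d_j^\top(I-P_2)d_j+b_{j+1}^\top P_2b_{j+1}$. Expanding $b_{j+2}=b_{j+1}+d_{j+1}$ gives
\[
\mathcal E_{j+1}=|P_1d_j|^2-|P_2b_{j+1}|^2+b_{j+1}^\top P_2b_{j+1}\le\mathcal E_j .
\]
Thus $|d_j|^2\le2\mathcal E_0\le C$, and $|u_j|\le C(j+1)\omega^j$. The other two components change by $O(|u_j|)$ at step $j$. This proves \eqref{eq:power}.

\emph{Step 4: coupling.}
Condition on $z_t$ and on $\xi_{t+1},\dots,\xi_{t+T}$. Take two values of $z_{t+1}$ that differ by $lv$, with $l\in\R$. Suppose that both resulting trajectories stay within $cT^{-3}$ of $z_t$ through time $t+T+1$. Let $\Delta_j$ be their difference at time $t+1+j$. By \eqref{eq:jac}, for any prescribed $\epsilon>0$ we can take $c$ so small that
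\[
|\Delta_{j+1}-(I+\eta A)\Delta_j|\le\epsilon T^{-3}|\Delta_j| .
\]
If $|\Delta_i|\le2\omega^i|l|$ for all $i<j$, where $j\le T$, then \eqref{eq:power} gives
\[
|\Delta_j-\omega^jlv|\le\sum_{i<j}CT^2\omega^{j-1-i}\cdot\epsilon T^{-3}\cdot2\omega^i|l|\le\tfrac12\omega^j|l|
\]
for small $\epsilon$. By induction this holds for all $j\le T$. Hence $|l|\le2\omega^{-T}|\Delta_T|\le C\omega^{-T}$.

So the values of $z_{t+1}$ that do not escape meet each line parallel to $v$ in a set of diameter at most $C\omega^{-T}$. The point $z_{t+1}$ is uniform in a ball of radius $\sigma_t$. By Fubini's theorem, it fails to escape with probability at most $C\omega^{-T}/\sigma_t\le C\sigma_t^{-1}\exp(-c\eta\gamma T)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trap}}

\begin{proof}
By \eqref{eq:scheme} and \eqref{eq:form}, $T_\eta(z)=z+\eta\bF(z,\eta)Y(z)$ with $\bF$ smooth. The matrix $\bF^\circ=\bF(z^\circ,0)$ acts by
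\[
\bF^\circ(a,g,r)=\big(\alpha M\Gamma^\top a,\ \beta(g-\Sigma a),\ \kappa J^\top a-\kappa r\big),
\]
with all matrices evaluated at $z^\circ$. We work in a ball of small radius $\rho$ around $z^\circ$. By assumption, either $J=0$, or $r\equiv0$ on the ball. Let $y(z)=(a,g)$. In both cases
\[
\partial y(z^\circ)\,\bF^\circ Y=A^\circ y,\qquad\text{where }A^\circ(a,g)=(\beta(g-\Sigma a),\,-Sa).
\]
An eigenvalue $s$ of $A^\circ$ satisfies $s^2|a|^2/\beta+s\,a^*\Sigma a+a^*Sa=0$ for some complex $a\ne0$. All three coefficients are positive, so $\operatorname{Re}s<0$. Hence there is a norm with $\|I+\eta A^\circ\|_\circ\le1-c\eta$ for all small $\eta$.

\emph{A two-point inequality.}
Take $z,z'$ in the ball. Apply $T_\eta$ to both and add the same perturbation $\zeta$, with $|\zeta|\le\rho$. Write $\Delta$ for differences between the two points and a superscript $+$ for updated values. Put $\iota=\eta\,m(z')+|\zeta|$. Then
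\begin{equation}\label{eq:dz}
\Delta z^+=\Delta z+\eta\bF^\circ\Delta Y+O\big(\eta(\rho+\eta)|\Delta Y|+\iota|\Delta z|\big).
\end{equation}
Next, $y(z^+)-y(z)=\bar y(z)(z^+-z)$, where $\bar y(z)$ is the average of $\partial y$ over the segment from $z$ to $z^+$. This average is Lipschitz in $z$, and it equals $\partial y(z^\circ)+O(\rho)$. Subtracting the same identity for $z'$, and using $|z'^+-z'|\le C\iota$, gives
\[
\Delta y^+=(I+\eta A^\circ)\Delta y+O\big(\eta(\rho+\eta)|\Delta Y|+\iota|\Delta z|\big).
\]

If $r\equiv0$ on the ball, let $\Lambda=\|\Delta y\|_\circ$. Otherwise $J=0$, and we let $\Lambda=\|\Delta y\|_\circ+\|\Delta w\|_1$. In that case the $w$-component of $\bF^\circ\Delta Y$ is $-\kappa\Delta r$. Since $0\le\eta\kappa\varrho''\le1$ on the ball,
\[
\|\Delta w-\eta\kappa\Delta r\|_1=\|\Delta w\|_1-\eta\kappa\|\Delta r\|_1 .
\]
In both cases, for small $\rho$ and $\eta$, we obtain
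\begin{equation}\label{eq:Lambda}
\Lambda^+\le\Lambda-c\eta|\Delta Y|+C\iota|\Delta z| .
\end{equation}

\emph{Convergence.}
Apply \eqref{eq:Lambda} to $z=z_t$ and the fixed point $z'=z^\circ$ with $\zeta=0$, and then add $\zeta_t$ to the first point. This gives $\Lambda_{t+1}\le\Lambda_t-c\eta m_t+C|\zeta_t|$. So, as long as the trajectory is in the ball, $\sum_t\eta m_t\le C\epsilon$ and its length is at most $C\epsilon$. If $\rho_0$ is small compared to $\rho$, it never leaves the ball. It therefore converges, and $m_t\to0$.

\emph{The limit is almost never $\theta^\circ$.}
If $N<p$, choose a unit vector $v=(\vartheta,0,0)$ with $\Gamma\vartheta=0$. Consider two trajectories as above, with the same perturbations and with $\Delta z_0=lv\ne0$. Since $\partial y(z^\circ)v=0$, we have $\Lambda_0\le C\rho_0|l|$. By the previous paragraph, $\sum_t\iota_t\le C\rho_0$.

Let $b=\sup_t|\Delta z_t|<\infty$. Summing \eqref{eq:Lambda} gives $\sum_t\eta|\Delta Y_t|\le C\rho_0b$. Summing \eqref{eq:dz} then gives $|\Delta z_t-lv|\le C\rho_0b$ for all $t$. For small $\rho_0$, it follows that $b\le2|l|$ and $|\Delta z_t-lv|\le|l|/2$. So the two limits have different $\theta$-components.

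Each line parallel to $v$ thus contains at most one initialization with $\theta_t\to\theta^\circ$. The set of these initializations is Borel, so it is null by Fubini's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}

\begin{proof}
Let $\bar z$ be a regular collapsed state. Since $N>p$, some $u\ne0$ has $\Gamma^\top u=0$. Regularity gives $J^\top u\ne0$, so $u^\top Su<0$. Since $\nabla^2R=0$ on $K$, the Jacobian $\partial F(\bar z)$ is the map $A$ from the proof of Lemma~\ref{lem:escape}. By Step 2 of that proof, it has an eigenvalue $s>0$.

Choose $\omega\in(1,1+\eta s)$ that is not the modulus of an eigenvalue of $I+\eta A$. Split the space into the invariant subspaces $E^+\ne0$ and $E^-$ for eigenvalues of larger and smaller modulus. For some $\epsilon>0$, there are norms in which $I+\eta A$ multiplies lengths by at least $\omega+\epsilon$ on $E^+$, and by at most $\omega-\epsilon$ on $E^-$. Use their maximum on the whole space. Take an open ball around $\bar z$ on which $\eta\|\partial F-A\|\le\epsilon$.

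Consider two trajectories in this ball with the same noise. The condition $\|\Delta^-\|\le\|\Delta^+\|$ on the components of their difference is preserved. While it holds, $\|\Delta^+\|$ grows by a factor of at least $\omega$ per step. So for any fixed future noise, each translate of $E^+$ contains at most one point whose trajectory stays in the ball forever. These points form a null set.

For $t\ge1$, the point $z_t$ has a density given $z_{t-1}$ and the future noise. So the iterates stay in the ball from time $t$ onward with probability zero. Countably many such balls cover all regular collapsed states. A union bound over the balls and over $t$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:opt}}

\begin{proof}
We work on the compact set $\{U\le U(\theta_0)\}$. We first check that $V\to-\infty$ uniformly as $|a|\to\infty$. If $\lambda>0$, this follows from $V\le\ip ag-\lambda|a|^2/2$. Otherwise, use $P_\theta\ge cP^*$ to get
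\[
V\le c\,\E_*[f(D)+f(-D)]+2\sup f .
\]
Strict concavity gives $f(s)+f(-s)\le-c(|s|-1)$, and linear independence gives $\E_*|D|\ge c|a|$. This proves the claim. Since $R\to\infty$ at $\partial\Omega$, maximizers exist, and their output weights are uniformly bounded.

At a maximizer, $\nabla_aV=0$. So \eqref{eq:H0} shows that the generator's direction $F_\theta$ satisfies $\ip{\nabla U}{F_\theta}\le-c|a_t|^2$. Also $|F_\theta|\le C|a_t|$ and $\nabla^2U\preceq I$. For small $\eta$ we conclude that
\[
U(\theta_{t+1})\le U(\theta_t)-c\eta|a_t|^2 .
\]
Hence the iterates stay in the sublevel set and $a_t\to0$. It follows that $\max V(\theta_t,\cdot,\cdot)\le\ip{a_t}{g(\theta_t,w_t)}\to0$.

At any limit point $\bar\theta$, we thus have $V(\bar\theta,a,w)\le0$ for all $(a,w)$. Equality holds at $a=0$ for every $w\in K$. So $g(\bar\theta,w)=\nabla_aV(\bar\theta,0,w)=0$ for all $w\in K$. Separation gives $\bar\theta=\theta^*$.
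\end{proof}

\end{document}
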